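\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\title{\bf How Short Can the Window Be?\\ Tensor-on-Matrix Regression with Low Tubal Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Tensor-on-Matrix (ToM) regression predicts a stream of $d_1\times d_2$ matrices from $d_3$-dimensional inputs, using a window of $d_4$ samples. The recovery guarantees of Qin and Chen need $d_4\gtrsim d_3$, and no guarantee that is uniform over low-rank tensors can do with less. In this paper, we study the window that an individual tensor needs in the tubal model. For a generic tensor of tubal rank $r$, it equals the parameter count $d_3r(d_1+d_2-r)/(d_1d_2)$ up to an additive constant. For an arbitrary tensor, it is at least a density $\alpha$, which measures how much the singular subspaces of the Fourier slices crowd together. We show that this counting bound can be wrong by an unbounded factor. For $d_1=d_2=d$, we construct tensors that no window shorter than a constant times $w_0=\min\{d_3,\alpha+\sqrt{\alpha\log d}\}$ can identify, whatever the inputs, and we prove that $O(w_0\log(2d_3/w_0))$ samples always suffice. Thus a window proportional to $d_3$ is needed in the worst case exactly when $\alpha+\sqrt{\alpha\log d}\gtrsim d_3$. Finally, for tensors with well-spread singular subspaces, we attain the error rate of Qin and Chen from a short window by semidefinite programming.
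\end{abstract}

\section{Introduction}

Forecasts of matrix-valued data, such as ionospheric maps and traffic grids, often rely on a model that drifts over time. Such a model has to be fitted to recent samples, and the number of samples that the fit needs limits how fast a drift can be followed. Low-dimensional structure is therefore useful in two ways: it can lower the error from a given window, and it can shorten the window.

Qin and Chen \cite{QC} quantify the first benefit for ToM regression. For sparse, low-rank and sparse plus low-rank tensors, they bound the error from one window by the degrees of freedom of the model. Their bounds rest on a restricted isometry property, which needs $d_4\gtrsim d_3$. Their Proposition~1 exhibits a rank-one tensor that is annihilated when $d_4<d_3$, and they conclude that the condition is unavoidable for the Tucker, tensor train (TT) and tubal models. The tubal model \cite{KM}, however, differs from the other two. Each response is a scalar mixture of $d_3$ low-rank Fourier slices, and the rank-one example is the extreme case in which all slices share their singular vectors.

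Several lines of work treat related mixtures. Low-tubal-rank recovery has been analyzed for sampled entries or tubes \cite{ZA} and for Gaussian functionals \cite{LFLY}. Demixing theory \cite{MT,SW} gives each component its own random rotation or sensing operator, whereas here it receives only a scalar. The block term decomposition has our form with an unknown mixing matrix; the generic uniqueness conditions in \cite[Table~1.1]{DD} require $d_4\ge d_3$ or $\max\{d_1,d_2\}>(d_3-1)r$. Compressed sensing with fusion frames \cite{BKR,ADR} uses scalar mixtures of vectors from known subspaces, and shows that large angles between the subspaces reduce the number of mixtures. In our problem the subspaces are unknown tangent spaces, and any two of them intersect, so bounds based on pairwise angles give no reduction.

Underneath lies a question in linear algebra: when do given subspaces $T_k$ become independent after each is tensored with a generic vector $g_k\in\C^m$? For lines, Edmonds' matroid partition theorem \cite{Ed} shows that counting dimensions is the only obstruction. For general subspaces, rescaling \cite{BCCT,DH} and the matrix Chernoff inequality \cite{Tr} show that the counting bound is correct up to a factor logarithmic in the dimensions. We know of no earlier result that settles whether such a loss is real. This leads to the following question.

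\begin{center}
\fbox{{\bf Question}: Which regression tensors need a window as long as the input dimension?}
\end{center}

Our contributions are as follows.
\begin{itemize}
\item \emph{Generic tensors.} The window length equals the parameter count up to an additive constant, for all dimensions and ranks (Theorem~\ref{thm:generic}).
\item \emph{Arbitrary tensors.} Our main results are an upper bound for every tensor (Theorem~\ref{thm:upper}) and a construction (Theorem~\ref{thm:example}). They show that the loss over the counting bound is real, and that it grows as the square root of the logarithm of the response dimension. They match up to a constant when the window is proportional to $d_3$, and up to a logarithm of $d_3$ otherwise (Corollary~\ref{cor}).
\item \emph{Statistical guarantees.} Under the input and noise assumptions of \cite{QC}, we reach the error rate of \cite[Theorem~5]{QC} with $d_3$ in the window condition replaced by the overlap of the singular subspaces, up to logarithms (Theorem~\ref{thm:noise}).
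\end{itemize}

{\bf Notation}: Calligraphic letters denote real tensors. For a matrix $X$, we write $X^*$, $X^+$, $\|X\|$ and $\|X\|_F$ for its adjoint, pseudoinverse, spectral norm and Frobenius norm. We write $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive universal constants, and ``almost every'' refers to Lebesgue measure.

\section{Tubal ToM Regression Model}

As in \cite[Section~3]{QC}, we fix one window, on which the regression tensor $\cL\in\R^{d_1\times d_2\times d_3}$ is constant. We assume $\cL\ne0$. The inputs are the columns of $A\in\R^{d_3\times d_4}$, and the responses $Y_j$ are the frontal slices of $\cL\times_3^1A+\mathcal E$, that is, $Y_j=\sum_sA(s,j)\cL(:,:,s)+E_j$. For $k\in\mathbb Z/d_3\mathbb Z$, put
\[
L_k=d_3^{-1/2}\sum_s e^{-2\pi\mathrm i ks/d_3}\cL(:,:,s),\qquad
g_{jk}=d_3^{-1/2}\sum_s e^{2\pi\mathrm i ks/d_3}A(s,j).
\]
Then
\begin{equation}\label{model}
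Y_j=\sum_kg_{jk}L_k+E_j,\qquad j=1,\dots,d_4 .
\end{equation}
The tubal rank of $\cL$ is $\max_k\rank L_k$. An array $(H_k)$ consists of the Fourier slices of a real tensor $\cH$ exactly when $H_{-k}=\overline{H_k}$. Until Section~\ref{sec:noise}, we take $\mathcal E=0$.

\subsection{Window Length}

Let $U_k$ and $V_k$ be the column spaces of $L_k$ and $L_k^*$, with orthogonal projectors $P_k$ and $Q_k$. The tangent space at $L_k$ to the matrices of the same rank is $T_k=\{H:(I-P_k)H(I-Q_k)=0\}$. Let $\mathbb T(\cL)$ be the space of real tensors $\cH$ with $H_k\in T_k$ for all $k$.

\begin{definition}
The \emph{window length} $w(\cL)$ is the least $m$ such that $\cH\mapsto\cH\times_3^1A$ is injective on $\mathbb T(\cL)$ for some $A\in\R^{d_3\times m}$. We say that $\cL$ is \emph{hidden from} $A$ if some $\cH\neq0$ satisfies $\cH\times_3^1A=0$ and $\rank(L_k+sH_k)\le\rank L_k$ for all $k$ and all $s\in\R$.
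\end{definition}

Clearly $w(\cL)\le d_3$. A hidden tensor cannot be distinguished from a whole line of tensors of no larger rank. The direction of this line lies in $\mathbb T(\cL)$, so a tensor hidden from every $A\in\R^{d_3\times m}$ has $w(\cL)>m$. In the other direction, $w(\cL)+1$ samples suffice. For a complex matrix $G=(g_{jk})$, write $\Phi_G$ for the map $(x_k)_k\mapsto(\sum_kg_{jk}x_k)_j$.

\begin{proposition}\label{prop:decode}
(a) We have $m\ge w(\cL)$ if and only if $\Phi_G$ is injective on $\bigoplus_kT_k$ for some $G\in\C^{m\times d_3}$.

(b) There is a decoder, depending only on the inputs and responses, that returns each $\cL$ for almost every $A$ with $d_4\ge w(\cL)+1$ columns.
\end{proposition}
See Appendix~\ref{app:props} for the proof. The decoder needs no knowledge of the ranks. We do not claim that it is efficient.

\subsection{Density and Overlap}

The \emph{density} of a family of subspaces $(S_k)$ is $\max_{W\ne0}\sum_k\dim(S_k\cap W)/\dim W$, where $W$ ranges over subspaces. Let $\alpha(\cL)$ be the larger of the densities of $(U_k)$ and $(V_k)$, and define the \emph{overlap}
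\[
\kappa(\cL)=\max\Big\{\Big\|\sum_kP_k\Big\|,\ \Big\|\sum_kQ_k\Big\|\Big\}.
\]
Then $1\le\alpha(\cL)\le\kappa(\cL)\le d_3$ (see Lemma~\ref{lem:scale}). Counting dimensions gives a lower bound; the necessary condition behind it appears in \cite[Theorem~2.1]{DD}.

\begin{proposition}\label{prop:count}
If $d_4<\alpha(\cL)$, then $\cL$ is hidden from every $A$. Hence $w(\cL)\ge\alpha(\cL)$.
\end{proposition}
This is also proved in Appendix~\ref{app:props}. In the Tucker and TT models, by contrast, every nonzero tensor needs $d_4\ge d_3$. Indeed, if $A^\top z=0$ with $z\ne0$, choose $y$ with $\cL\times_3^1y\ne0$. The tensors $\cL\times_3^1(I+syz^\top)$, $s\in\R$, are distinct, have the same responses, and have no larger Tucker or TT ranks.

\section{Window Length of Low-tubal-rank Tensors}

\subsection{Generic Tensors}

Tensors of tubal rank at most $r$ have Fourier slices $L_k=B_kC_k^\top$, where $B_k$ and $C_k$ are the Fourier slices of real factors $\mathcal B\in\R^{d_1\times r\times d_3}$ and $\mathcal C\in\R^{d_2\times r\times d_3}$.

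\begin{theorem}\label{thm:generic}
Let $1\le r\le\min\{d_1,d_2\}$ and $m_0=\lceil d_3r(d_1+d_2-r)/(d_1d_2)\rceil$. For almost every pair of factors,
\[
m_0\le w(\cL)\le m_0+2 .
\]
If $d_4\ge m_0+3$, then for almost every pair of factors and almost every $A$, no other tensor of tubal rank at most $r$ has the same responses.
\end{theorem}
The proof is in Appendix~\ref{app:generic}. Each response is thus worth $d_1d_2$ generic scalar measurements, although all of its entries use the same input. For $d_1=d_2=d_3=1000$ and $r=5$, thirteen samples determine the tensor.

\subsection{Arbitrary Tensors}

The next bound holds without any genericity assumption.

\begin{theorem}\label{thm:upper}
For every tensor $\cL$, with $\alpha=\alpha(\cL)$, and every integer $\Lambda\ge1$,
\begin{equation}\label{upper}
w(\cL)\le1+2^{-\Lambda}d_3+4\alpha\Lambda+4\sqrt{\alpha\Lambda\log_2(d_1d_2)} .
\end{equation}
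\end{theorem}
The proof, in Appendix~\ref{app:upper}, is algebraic and combinatorial. If every window of length $m$ fails, there is a kernel vector that depends polynomially on $G$. The leading monomials of its coordinates form a graph, and an isoperimetric inequality shows that this graph is either very large or a witness of high density.

\subsection{Worst-case Tensors}

One might expect the last term of \eqref{upper} to be an artifact of the proof. The following construction shows that it is needed, even without noise and with freely designed inputs.

\begin{theorem}\label{thm:example}
Let $1\le t\le m$ be integers, and let $d_1,d_2\ge64^{mt}$ and $d_3\ge4m+1$. There is a tensor with $\alpha(\cL)\le\kappa(\cL)\le9m/t$ that is hidden from every $A\in\R^{d_3\times m}$.
\end{theorem}
In \cite[Proposition~1]{QC}, the tensor is chosen after the inputs. Here one tensor defeats all inputs, and for $t=m$ its overlap is at most $9$, however large $m$ is. The two theorems combine as follows.

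\begin{corollary}\label{cor}
Let $d_1=d_2=d$ and $\alpha\ge10$, and put $w_0=\min\{d_3,\ \alpha+\sqrt{\alpha\log_2d}\}$. Then
\[
c\,w_0\le\max_{\alpha(\cL)\le\alpha}w(\cL)\le C\,w_0\log(2d_3/w_0).
\]
\end{corollary}
Both statements are proved in Appendix~\ref{app:example}. Since $x\log(2/x)\to0$ as $x\to0$, the worst-case window is of order $d_3$ if and only if $\alpha+\sqrt{\alpha\log d}\gtrsim d_3$. For bounded density, the condition of \cite{QC} therefore becomes necessary for identification precisely when $d$ reaches $\exp(\Theta(d_3^2))$. The proofs apply to arbitrary families of subspaces, so they also quantify the failure of Edmonds' criterion beyond lines.

\section{Statistical Guarantees from a Short Window}\label{sec:noise}

We now adopt the assumptions of \cite[Section~3]{QC}. The inputs are i.i.d.\ with mean zero, covariance $\sigma_a^2I$ and $\|a/\sigma_a\|_{\psi_2}\le K$, where $K\ge1$. The noise entries are i.i.d.\ $\mathcal N(0,\sigma_e^2)$ and independent of the inputs. The estimator is given $\sigma_a,\sigma_e,K$ and bounds $\kappa\ge\kappa(\cL)$ and $R\ge\|\cL\|_F$.

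For a current estimate $X=(X_k)$ and a batch of $b$ samples, define the gradient step
\begin{equation}\label{step}
M_k=X_k+\frac1{b\sigma_a^2}\sum_{j\in\text{batch}}\overline{g_{jk}}\Big(Y_j-\sum_lg_{jl}X_l\Big).
\end{equation}
Starting from $X=0$, each stage uses two fresh batches and a tolerance $\tau$.
\begin{enumerate}
\item Compute $M$ from the first batch. Find $S_k\succeq0$ with $S_{-k}=\overline{S_k}$, $\sum_kS_k\preceq2\kappa I$ and $\|(I-S_k)M_k\|\le\tau$ for all $k$. Let $P_k'$ project onto the eigenvectors of $S_k$ with eigenvalue at least $1/2$. Obtain $Q_k'$ from $M_k^*$ in the same way.
\item Compute $M'$ from the second batch, with the same $X$, and put $X_k'=M_k'-(I-P_k')M_k'(I-Q_k')$.
\item Obtain the new estimate by discarding the singular values of each $X_k'$ that are at most $34\tau$.
\end{enumerate}
Fresh batches are a standard device, as in the golfing scheme \cite{Gr}. The purpose of the semidefinite program is to keep the overlap of the estimated subspaces small.

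\begin{theorem}\label{thm:noise}
Let $\cL$ have tubal rank $r$. Put $\ell=\log(2d_1d_2d_3d_4)$ and $J=\lceil\log_2(2+R\sigma_a\sqrt{d_4}/\sigma_e)\rceil$. If $d_4\ge CK^2\kappa\ell^2J$, then with probability at least $1-e^{-\ell}$ the estimate after $J$ stages satisfies
\[
\|\widehat\cL-\cL\|_F\le C\,\frac{\sigma_e}{\sigma_a}\sqrt{\frac{rd_3(d_1+d_2+\ell)}{d_4}} .
\]
\end{theorem}
Appendix~\ref{app:noise} gives the batch sizes, the tolerances and the proof. When $\ell\lesssim d_1+d_2$, this is the rate that \cite[Theorem~5]{QC} proves for rank-constrained least squares with $d_4\gtrsim K^4d_3$. No lower bound on the nonzero singular values is required.

\section{Conclusion}

In the tubal ToM model, the window length is governed by how the singular subspaces of different frequencies meet. It equals the parameter count, up to an additive constant, for generic tensors, and it can be of order $\alpha+\sqrt{\alpha\log d}$ for tensors of density $\alpha$. We do not know whether the factor $\log(2d_3/w_0)$ in Corollary~\ref{cor} can be removed, and we have not optimized the logarithms in Theorem~\ref{thm:noise}.

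\appendix

\section{Proofs of Propositions \ref{prop:decode} and \ref{prop:count}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:decode}]
(a) Since $T_{-k}=\overline{T_k}$, the complexification of $\mathbb T(\cL)$ is $\bigoplus_kT_k$, and that of $\cH\mapsto\cH\times_3^1A$ is $\Phi_G$. Injectivity of $\Phi_G$ means that some maximal minor, a polynomial in $G$, is nonzero. The map $A\mapsto G$ is a linear bijection on complex matrices, and a nonzero polynomial in $A$ is nonzero at almost every real $A$. So if one complex $G$ works, almost every real $A$ works. The converse is immediate.

(b) Let $A'$ consist of the first $d_4-1$ inputs. Call a tensor $\mathcal X$ a candidate if it fits the first $d_4-1$ responses and contraction with $A'$ is injective on $\mathbb T(\mathcal X)$. A candidate with slice ranks $(r_k)$ is an isolated point of the algebraic set of complex arrays that fit these responses and have ranks at most $(r_k)$. An algebraic set has finitely many isolated points, and there are finitely many rank patterns. Hence there are finitely many candidates. By the proof of (a), $\cL$ is one of them for almost every $A'$. Every other candidate misfits the last response for almost every last input. The decoder returns a candidate that fits it.
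\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
By transposing if necessary, assume that $\sum_k\dim(U_k\cap W)>d_4\dim W$ for some $W$. The map $\Phi_G$ sends $\bigoplus_k(U_k\cap W)$ into $W^{d_4}$, so it has a nonzero kernel on $\bigoplus_kU_k$. This kernel is invariant under the conjugate-linear involution $(x_k)\mapsto(\overline{x_{-k}})$, and so it contains a nonzero fixed point $x$. Take $H_k=x_kv^\top$ with $v\ne0$ real. The columns of $L_k+sH_k$ lie in $U_k$.
\end{proof}

\section{Proof of Theorem \ref{thm:generic}}\label{app:generic}

\begin{proof}
Write $(p,q,n)=(d_1,d_2,d_3)$ and $N=nr(p+q-r)$. Almost surely $\dim\mathbb T(\cL)=N$, which gives $w(\cL)\ge m_0$.

\paragraph{Step 1: a coordinate configuration.}
Cut $0,1,\dots,nr-1$ into $p$ consecutive runs, possibly empty, of length at most $\lceil nr/p\rceil\le n$. For $0\le k<n$, let $I_k$ be the set of runs that contain an integer congruent to $k$ modulo $n$, and let $J_k=\{kr,\dots,kr+r-1\}\bmod q$. Both sets have $r$ elements. Let $B_k$ and $C_k$ consist of the standard basis vectors indexed by $I_k$ and $J_k$. Then $T_k$ is spanned by the entries $(i,j)$ with $i\in I_k$ or $j\in J_k$.

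Fix $(i,j)$, and let $s<nr/p+1$ be the length of run $i$. The $n-s$ indices $k$ with $i\notin I_k$ form at most two intervals. An interval of length $l$ contains at most $\lceil lr/q\rceil$ indices with $j\in J_k$. So the number of spaces $T_k$ that use the entry $(i,j)$ is less than
\[
s+(n-s)r/q+2\le N/(pq)+3,
\]
and hence at most $m=m_0+2$. Let $G$ be an $m\times n$ Vandermonde matrix with distinct nodes. Any $m$ or fewer of its columns are independent, and $\Phi_G$ acts on each entry separately. Therefore $\Phi_G$ is injective on $\bigoplus_kT_k$.

\paragraph{Step 2: generic factors.}
The conditions that all $B_k,C_k$ have rank $r$ and that $(\dot B,\dot C)\mapsto\Phi_G((\dot B_kC_k^\top+B_k\dot C_k^\top)_k)$ has rank at least $N$ define a Zariski-open set of complex factors. It is nonempty by Step~1. As in Appendix~\ref{app:props}, it contains almost every pair of real factors. Proposition~\ref{prop:decode}(a) gives $w(\cL)\le m$.

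The arrays $X$ with all ranks at most $r$ form an irreducible variety. By Step~1, the map $(X,G)\mapsto(\Phi_GX,G)$ has an injective differential at a smooth point. By the fiber dimension theorem, the fiber through every point of a nonempty Zariski-open set is finite. Thus almost surely only finitely many tensors of tubal rank at most $r$ fit the first $m$ responses. Almost every further input excludes all of them except $\cL$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\subsection{An isoperimetric inequality}

In this subsection the $g_{jk}$, $j\in[m]$, $k\in[n]$, are indeterminates. Replacing a linear space by its leading monomials is a standard step in linear isoperimetry \cite{Gro}. The entropy estimate in Step~5 is the usual proof of edge isoperimetry in a product space through Han's inequality \cite{BLM}; a similar reduction to a cube underlies Erschler's bound for wreath products \cite{Er}.

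\begin{lemma}\label{lem:iso}
Let $F\subset\C[g]^n$ be a complex vector space of dimension $d$, $1\le d<\infty$, whose elements satisfy
\begin{equation}\label{syz}
\sum_{k=1}^ng_{jk}f_k=0,\qquad j=1,\dots,m .
\end{equation}
Put $M=\sum_k\dim\{f_k:f\in F\}$. For every $\rho>0$ and every integer $\Lambda\ge1$,
\begin{equation}\label{iso}
md\le2^{-\Lambda}nd+(\rho+2)\Lambda M+\frac2\rho\,d\log_2d .
\end{equation}
\end{lemma}

\begin{proof}
We build a graph with $M$ vertices and $md$ edges (Steps~1--2), show that few edges cross any cut (Step~3), and count the edges (Steps~4--5).

\paragraph{Step 1: vertices and orders.}
Order exponents $a\in\mathbb Z^{m\times n}$ lexicographically, reading row by row. The unit vectors then satisfy $e_{11}>e_{12}>\dots>e_{1n}>e_{21}>\cdots$. A \emph{term} $(k,a)$ stands for the monomial $g^a$ in position $k$. Let $\Omega$ be the set of terms $(k,a)$ such that $g^a$ is the leading monomial of $f_k$ for some $f\in F$. By Gaussian elimination, $|\Omega|=M$.

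For each $j\in[m]$, define two total orders $j^-$ and $j^+$ on terms. Both compare the \emph{$j$-weights} $a+e_{jk}$. A tie is won by the smaller position in $j^-$ and by the larger position in $j^+$. For such an order $o$, let $B_o$ be the set of leading terms of nonzero elements of $F$. Then $|B_o|=d$. All these orders agree on terms with the same position, so $B_o\subset\Omega$.

For $0\le j\le m$, a \emph{cell of level $j$} is a class of elements of $\Omega$ whose exponents agree in the first $j$ rows. The cells form a tree with root $\Omega$. Give each cell $Q$ the mass $\mu(Q)=|B_{m^+}\cap Q|$.

\paragraph{Step 2: edges.}
Fix $j$ and an exponent $u$. For each $f\in F$ with no term of $j$-weight above $u$, record the coefficients of its terms of $j$-weight $u$. This gives a subspace $F_u\subset\C^n$. By \eqref{syz}, the entries of each vector in $F_u$ sum to zero.

Let $s=\dim F_u$. Let $k_1<\dots<k_s$ be the positions that occur as the first nonzero entry of a vector in $F_u$, and $l_1<\dots<l_s$ those that occur as the last. These are the positions of the elements of $j$-weight $u$ in $B_{j^-}$ and in $B_{j^+}$, respectively. The vectors of $F_u$ supported in $[k_i,n]$ form a space of dimension $s-i+1$, and those supported in $[1,l_i]$ form a space of dimension $i$. So some nonzero vector is supported in $[k_i,l_i]$. Its entries sum to zero, whence $k_i<l_i$.

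Join $(k_i,u-e_{jk_i})$ to $(l_i,u-e_{jl_i})$ by an edge of \emph{color} $j$. As $u$ varies, this matches $B_{j^-}$ bijectively to $B_{j^+}$ by edges
\begin{equation}\label{edge}
(k,a)\longrightarrow(l,\,a+e_{jk}-e_{jl}),\qquad k<l .
\end{equation}
There are $md$ edges in total, and a vertex meets at most two edges of each color. An edge of color $j$ lies inside one cell of level $j-1$ and joins two different cells of level $j$.

\paragraph{Step 3: few edges cross a cut.}
We claim that, for each cell $Q$ of level $i$ and each $h\in[n]$,
\begin{equation}\label{cross}
\#\{\text{edges \eqref{edge} inside $Q$, of color greater than $i$, with $k\le h<l$}\}\le\mu(Q).
\end{equation}
There is nothing to prove if $i=m$. Otherwise, consider the sequence of orders $(i+1)^-,(i+1)^+,\dots,m^-,m^+$. For $k<l$, put $\theta_j=e_{jk}-e_{jl}$, which strictly decreases with $j$. The term $(l,b)$ beats $(k,a)$ in $j^-$ when $b-a>\theta_j$, and in $j^+$ when $b-a\ge\theta_j$. So the comparison of two terms can change along the sequence only in favor of the larger position. If it changes, then $\theta_m\le b-a\le\theta_{i+1}$, which forces $a$ and $b$ to agree in the first $i$ rows.

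Restrict the orders to the finitely many terms that occur in $F$. Pass from each order to the next by adjacent transpositions, swapping only the pairs on which the two orders disagree. For any order, a term is leading exactly when its coefficient, as a functional on $F$, is not in the span of the coefficients of higher terms. Hence an adjacent transposition either leaves the set of leading terms unchanged, or replaces the overtaken term by the overtaking one. Such a replacement increases the position and preserves the first $i$ rows of the exponent.

It follows that $|B_o\cap Q|=\mu(Q)$ throughout the sequence, and that $N_o=|\{(k,a)\in B_o\cap Q:k>h\}|$ is nondecreasing. The number of edges of color $j$ counted in \eqref{cross} is $N_{j^+}-N_{j^-}$. These differences sum to at most $\mu(Q)$, which proves the claim.

\paragraph{Step 4: adaptive partitions.}
We give each cell a partition of $[n]$ into intervals. The root receives intervals of length at most $2^\Lambda$, using at most $2^{-\Lambda}n$ cuts. Let $Q$ be any other cell and $I$ an interval of its parent, and put $Q_I=\{(k,a)\in Q:k\in I\}$. Call $(Q,I)$ \emph{heavy} if
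\[
|I|\ge2\qquad\text{and}\qquad|Q_I|>\mu(Q)/\rho .
\]
The partition of $Q$ is obtained from that of its parent by bisecting every such $I$ once, as evenly as possible. Along the chain of cells that contain a given vertex, the interval containing its position is bisected at most $\Lambda$ times. Therefore
\begin{equation}\label{heavy}
\sum_{(Q,I)\text{ heavy}}|Q_I|\le\Lambda M .
\end{equation}

\paragraph{Step 5: counting.}
Consider an edge of color $j$, and let $P$ be the cell of level $j-1$ that contains it. There are three cases.

\emph{(i) The edge crosses a cut of the partition of $P$.} That cut was made at the root, or by a heavy pair $(Q,I)$ with $Q\supset P$ of level at most $j-1$. By \eqref{cross} and \eqref{heavy}, the total number of such edges is at most
\[
2^{-\Lambda}nd+\sum_{(Q,I)\text{ heavy}}\mu(Q)\le2^{-\Lambda}nd+\rho\Lambda M .
\]

\emph{(ii) Both positions lie in one interval $I$ of $P$, and an endpoint lies in a child $Q$ of $P$ with $(Q,I)$ heavy.} By \eqref{heavy}, there are at most $2\Lambda M$ such edges.

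\emph{(iii) Both positions lie in one interval $I$ of $P$, and (ii) does not apply.} Fix $P$ and $I$. Group the children of $P$ by the exponents $(a_{jk})_{k\notin I}$, and mark one child of largest mass in each group. By \eqref{edge}, the edge joins two different children in the same group. So it has an endpoint in an unmarked child $Q$, and $|Q_I|\le\mu(Q)/\rho$ because $|I|\ge2$. Let $\Gamma(Q)$ be the total mass of the group of $Q$. An unmarked child has $\Gamma(Q)\ge2\mu(Q)$. Hence the number of these edges is at most
\[
\frac2\rho\sum_{Q\text{ unmarked}}\mu(Q)\le\frac2\rho\sum_{Q}\mu(Q)\log_2\frac{\Gamma(Q)}{\mu(Q)}
=\frac2\rho\,\mu(P)\,\mathsf H_P\big((a_{jk})_{k\in I}\mid(a_{jk})_{k\notin I}\big).
\]
Here $a$ is the exponent of a uniformly random element of $B_{m^+}$, $\mathsf H_P$ is entropy in bits given that this element lies in $P$, and cells of mass zero contribute nothing. Conditioning reduces entropy, so by the chain rule the entropies on the right sum over $I$ to at most $\mathsf H_P((a_{jk})_{k\in[n]})$. Summing over $P$ and $j$ and using the chain rule again gives at most $\frac2\rho d\,\mathsf H(a)\le\frac2\rho d\log_2d$ edges.

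Adding the three cases proves \eqref{iso}.
\end{proof}

\subsection{From the inequality to the window length}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first show that $(T_k)$ has density at most $2\alpha$. Replacing every $L_k$ by $S_1L_kS_2^*$, with $S_1,S_2$ invertible, does not change this density. For any $\alpha'>\alpha$, Lemma~\ref{lem:scale} lets us choose $S_1,S_2$ so that $\sum_kP_k\preceq\alpha'I$ and $\sum_kQ_k\preceq\alpha'I$. The orthogonal projector onto $T_k$ is $H\mapsto P_kH+HQ_k-P_kHQ_k$, which is dominated by $H\mapsto P_kH+HQ_k$. So the sum of these projectors has norm at most $2\alpha'$. Apply the first part of Lemma~\ref{lem:scale} and let $\alpha'\downarrow\alpha$.

Let $m=w(\cL)-1$, which we may assume is positive, and label the frequencies by $[n]$, $n=d_3$. By Proposition~\ref{prop:decode}(a), no $\Phi_G$ with $m$ rows is injective on $\bigoplus_kT_k$. Hence $\Phi_G$ has a kernel over the field $\C(g)$. Clearing denominators gives polynomials $x_k(g)$ with coefficients in $T_k$, not all zero, such that $\sum_kg_{jk}x_k(g)=0$ for all $j$.

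Let $W_k\subset T_k$ be the span of the coefficients of $x_k$, and put $W=\sum_kW_k$. Let $F$ consist of the vectors $(\varphi(x_k(g)))_k$, where $\varphi$ ranges over the linear functionals on $W$. Then $F$ satisfies \eqref{syz}, with $d=\dim W\le d_1d_2$ and
\[
M=\sum_k\dim W_k\le\sum_k\dim(T_k\cap W)\le2\alpha d .
\]
Dividing \eqref{iso} by $d$ gives $m\le2^{-\Lambda}d_3+4\alpha\Lambda+2\rho\alpha\Lambda+\frac2\rho\log_2(d_1d_2)$. Taking the infimum over $\rho$ proves \eqref{upper}.
\end{proof}

\section{Proofs of Theorem \ref{thm:example} and Corollary \ref{cor}}\label{app:example}

The construction uses the F{\o}lner property of polynomials: at high degree, raising the degree by one enlarges their space by only a constant factor. Step~2 is the usual quotient by a destabilizing subspace.

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Put $n=m+t\le2m$, $N=nt$, $D=\binom{2N}N$ and $\beta=4m/t$.

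\paragraph{Step 1: small subspaces.}
Let $z$ be an $n\times t$ matrix with rows $z_k$. Let $\psi(z)\in\R^D$ list the monomials of degree at most $N$ in its $N$ entries. Define
\[
S_k=\operatorname{span}\{\psi(z)\otimes z_k:z\in\R^{n\times t}\}\subset V=\R^D\otimes\R^t,\qquad k\in[n].
\]
The map $z\mapsto\psi(z)\otimes z_k$ is a polynomial of degree at most $N+1$, and $S_k$ is spanned by its coefficients. Hence $\dim S_k\le\binom{2N+1}N\le2D$, and $\sum_k\dim S_k\le\beta\dim V$.

The spaces $S_k$ together span $V$. Indeed, a functional that annihilates all of them corresponds to a vector $h(z)\in\R^t$ of polynomials with $zh(z)=0$ for all $z$. Almost every $z$ has independent columns, so $h=0$.

\paragraph{Step 2: low density.}
Let $\delta(W)=\sum_k\dim(S_k\cap W)-\beta\dim W$. Since $\delta(V)\le0=\delta(0)$, some $W\ne V$ maximizes $\delta$. Let $S_k'$ be the image of $S_k$ in $V'=V/W$. For every subspace $W'\supset W$,
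\[
\sum_k\dim\big(S_k'\cap(W'/W)\big)-\beta\dim(W'/W)=\delta(W')-\delta(W)\le0 .
\]
So $(S_k')$ has density at most $\beta$. By Lemma~\ref{lem:scale}, there is an inner product on $V'$ in which the projectors onto the $S_k'$ sum to at most $\frac{9m}{2t}I$.

\paragraph{Step 3: every mixture has a kernel.}
Complexify these spaces, and let $x_k(z)\in S_k'$ be the image of $\psi(z)\otimes z_k$. The polynomial map $x(z)=(x_k(z))_k$ is not identically zero, because the $S_k$ span $V$ and $W\ne V$. If $Gz=0$, then $\Phi_Gx(z)=0$.

Suppose that $\Phi_G$ is injective on $\bigoplus_kS_k'$ for some $G\in\C^{m\times n}$. Then it is injective on a nonempty open set of matrices $G=[G_1\ G_2]$ with $G_1\in\C^{m\times m}$ invertible. As $G$ ranges over this set and $Z$ over the invertible $t\times t$ matrices,
\[
z=\begin{bmatrix}-G_1^{-1}G_2Z\\Z\end{bmatrix}
\]
ranges over a nonempty open set, and $Gz=0$. Injectivity forces $x(z)=0$ on this open set, which is a contradiction.

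\paragraph{Step 4: the tensor.}
Both $\dim V'$ and $\sum_k\dim S_k'$ are at most $2nD\le4m\cdot16^{mt}\le64^{mt}$. Embed $V'$ isometrically in $\R^{d_1}$. For $k\in[n]$, let $L_k=L_{-k}$ be a real matrix with column space $S_k'$, choosing the $n$ row spaces mutually orthogonal. These $2n$ frequencies are distinct, since $d_3\ge2n+1$. Set all other slices to zero. The resulting real tensor has $\kappa(\cL)\le9m/t$.

Given $A\in\R^{d_3\times m}$, Step~3 supplies $x\ne0$ with $x_k\in U_k$ and $\sum_{k=1}^ng_{jk}x_k=0$ for all $j$. Fix a real $v\ne0$. Put $H_k=x_kv^\top$ and $H_{-k}=\overline{H_k}$ for $k\in[n]$, with all other slices zero. Since $g_{j,-k}=\overline{g_{jk}}$, we have $\cH\times_3^1A=0$. The columns of $L_k+sH_k$ lie in $U_k$, so $\cL$ is hidden from $A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The upper bound is trivial if $w_0=d_3$. Otherwise, take $\Lambda=\lceil\log_2(2d_3/w_0)\rceil$ in \eqref{upper}.

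For the lower bound, let $s$ be the largest odd integer not exceeding $\min\{d_3,\alpha\}$. Place the same real rank-one matrix at the frequencies $|k|<s/2$. This tensor has density $s$, so its window length is at least $\min\{d_3,\alpha\}/3$ by Proposition~\ref{prop:count}.

Now let $m=\lfloor\min\{d_3,\sqrt{\alpha\log_2d}\}/11\rfloor$. If $m\le\alpha$, then $w_0\le23\min\{d_3,\alpha\}$ and we are done. Otherwise, put $t=\lceil9m/\alpha\rceil\le10m/\alpha\le m$. Then $9m/t\le\alpha$, $64^{mt}\le2^{60m^2/\alpha}\le d$ and $4m+1\le d_3$. Theorem~\ref{thm:example} gives a tensor with $w(\cL)\ge m+1\ge w_0/12$.
\end{proof}

\section{Proof of Theorem \ref{thm:noise}}\label{app:noise}

\begin{proof}
By rescaling, assume $\sigma_a=1$. Write $g=(g_k)$ for the Fourier coefficients of one input $a$, so that $\E g_k\overline{g_l}=\delta_{kl}$.

\paragraph{Step 1: bounded inputs.}
Let $\nu=C_0K^2\ell\ge2$, and let $\mathsf B$ be the event $\max_k|g_k|^2>\nu$. The sub-Gaussian tail, the Cauchy--Schwarz inequality and $K^2\le d_4$ give $\theta:=\E\|a\|_2^21_{\mathsf B}\le e^{-5\ell}$ for large $C_0$. Let $(\lambda_i,v_i)$ be the eigenvalues and unit eigenvectors of $\E aa^\top1_{\mathsf B}$, so that $\sum_i\lambda_i=\theta$.

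Form a new input law as follows. Keep $1-2\theta$ times the old law outside $\mathsf B$, put mass $(1-2\theta)\lambda_i$ at $v_i$, spread mass $\theta$ evenly over the standard basis vectors multiplied by $\sqrt{2d_3}$, and put the remaining mass at zero. This law has $\E aa^\top=I$ and $\max_k|g_k|^2\le\nu$, and it is within $3\theta$ of the old law in total variation. Only these properties are used below, so we adopt it at a cost of $3\theta d_4$ in probability.

\paragraph{Step 2: norms.}
Arrays are multiplied slice by slice. Define
\[
\|H\|_\infty=\max_k\|H_k\|,\quad\|H\|_{\rm r}=\Big\|\sum_kH_kH_k^*\Big\|^{1/2},\quad\|H\|_{\rm c}=\|H^*\|_{\rm r},\quad\|H\|_+=\max_{|c_k|\le1}\Big\|\sum_kc_kH_k\Big\|,
\]
and $\tn H=\max\{\|H\|_{\rm r}/\sqrt\kappa,\ \|H\|_{\rm c}/\sqrt\kappa,\ \|H\|_+/\kappa\}$. Block matrix multiplication gives
\begin{equation}\label{rules}
\|XY\|_{\rm r}\le\|X\|_{\rm r}\|Y\|_\infty,\qquad\|XY\|_{\rm c}\le\|X\|_\infty\|Y\|_{\rm c},\qquad\|XY\|_+\le\|X\|_{\rm r}\|Y\|_{\rm c}.
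\end{equation}
Call a pair $\Pi=(P',Q')$ of arrays of projectors \emph{admissible} if $\sum_kP_k'\preceq4\kappa I$ and $\sum_kQ_k'\preceq4\kappa I$. For such a pair, put $\Pi W=P'W+WQ'-P'WQ'$ and
\[
\|W\|_\Pi=\max\{\|W\|_\infty,\ \|WQ'\|_{\rm r}/\sqrt\kappa,\ \|P'W\|_{\rm c}/\sqrt\kappa\}.
\]
Applying \eqref{rules} to $P'(P'W)$, $(WQ')Q'$ and $P'WQ'$ yields
\begin{equation}\label{proj}
\tn{\Pi W}\le(2+2+4)\|W\|_\Pi .
\end{equation}

\paragraph{Step 3: one batch.}
Let $\varepsilon=1/1088$. Fix $X$ and an admissible $\Pi$, and let $b\ge C\nu\kappa\ell$. We claim that, with probability at least $1-e^{-3\ell}$, the array \eqref{step} satisfies
\begin{equation}\label{batch}
\|M-L\|_\Pi\le\varepsilon\tn{X-L}+\eta(b),\qquad\eta(b)=C_1\sigma_e\sqrt{(d_1+d_2+\ell)/b}.
\end{equation}
With $H=L-X$ and $D_j=\sum_lg_{jl}H_l$, we have
\[
M_k-L_k=\frac1b\sum_j(\overline{g_{jk}}D_j-H_k)+\frac1b\sum_j\overline{g_{jk}}E_j .
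\]
The first sum is centered. To bound it, normalize $\tn H=1$. For one sample, $\|D\|\le\sqrt\nu\kappa$, $\E DD^*\preceq\kappa I$ and $\E D^*D\preceq\kappa I$. So $Z=\overline{g_k}D$ has $\|Z\|,\|\E ZZ^*\|,\|\E Z^*Z\|\le\nu\kappa$. The block row $Z=\kappa^{-1/2}D[\overline{g_k}Q_k']_k$ has
\[
\|Z\|\le2\nu\kappa,\qquad\E ZZ^*\preceq4\nu\,\E DD^*\preceq4\nu\kappa I,\qquad\E Z^*Z\preceq\nu\kappa\,\E[g_k\overline{g_l}Q_k'Q_l']_{k,l}\preceq\nu\kappa I .
\]
The block column with $P'$ is symmetric. Lemma~\ref{lem:conc}(a) with $u=8\ell$ gives the first term of \eqref{batch}.

For the noise, the same lemma in the scalar case shows that every $\gamma_k=(\overline{g_{jk}})_j$ has $\|\gamma_k\|_2^2\le2b$. Condition on such inputs. The matrices to be bounded are $b^{-1}[E_1\cdots E_b]B$, with $B=\gamma_k\otimes I$ or $B=\kappa^{-1/2}[\gamma_k\otimes Q_k']_k$, and the transposed analogue with $P'$. Both choices of $B$ satisfy $\|B\|^2\le8b$ and $\|B\|_F^2\le8bd_2$. Lemma~\ref{lem:conc}(b) with $u=8\ell$ and a union bound complete the proof of \eqref{batch}.

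\paragraph{Step 4: one stage.}
Suppose that $\tn{X-L}\le h$, and use the tolerance $\tau=\varepsilon h+\eta(b)$. By \eqref{batch}, $\|M-L\|_\infty\le\tau$, so $S_k=P_k$ is feasible. Any feasible point has $P_k'\preceq2S_k$ and $\|(I-P_k')M_k\|\le2\tau$. Thus $\Pi=(P',Q')$ is admissible, and
\[
\|(I-P')L\|_\infty\le3\tau,\qquad\|L(I-Q')\|_\infty\le3\tau .
\]
The second batch is independent of $\Pi$, so \eqref{batch} gives $\|M'-L\|_\Pi\le\tau$. Put $\xi=17\tau$ and write
\[
H':=X'-L=\Pi(M'-L)-(P-P'P)\,L(I-Q').
\]
Since $\|P-P'P\|_{\rm r}\le3\sqrt\kappa$, \eqref{rules} and \eqref{proj} give $\|H'\|_{\rm r}\le\sqrt\kappa\,\xi$. By symmetry $\|H'\|_{\rm c}\le\sqrt\kappa\,\xi$, and also $\|H'\|_\infty\le6\tau\le\xi$.

The new estimate is $X''=X'Q''$, where $Q_k''$ projects onto the right singular vectors of $X_k'$ with singular value above $2\xi$. By Weyl's inequality, $\rank X_k''\le r$. The error $H''=X''-L$ satisfies $\|H''\|_\infty\le3\xi$. Moreover,
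\[
H''=H'Q''-PL(I-Q''),\qquad\|L(I-Q'')\|_\infty\le3\xi,
\]
so $\|H''\|_{\rm r}\le4\sqrt\kappa\,\xi$. The same bound holds for $\|H''\|_{\rm c}$ by symmetry.

Next, $Q''=(X'')^+LQ+(X'')^+H'$. Here $\|(X'')^+\|_\infty\le1/(2\xi)$, and hence $\|(X'')^+L\|_\infty\le3/2$. By \eqref{rules}, $\|Q''\|_{\rm c}\le2\sqrt\kappa$. So $\Pi''=(P,Q'')$ is admissible. Since $(I-P)H''(I-Q'')=0$, we have $H''=\Pi''H''$, and \eqref{proj} gives
\[
\tn{H''}\le32\xi=544\tau=h/2+544\,\eta(b).
\]

\paragraph{Step 5: all stages.}
By \eqref{rules} and $L=PL$, we have $\tn L\le R$. Set $h_0=R$, and at stage $i\in[J]$ use
\[
b_i=\Big\lfloor\frac{d_4}8\max\{1/J,\,2^{i-J}\}\Big\rfloor,\qquad\tau_i=\varepsilon h_{i-1}+\eta(b_i),\qquad h_i=544\tau_i .
\]
Then $2\sum_ib_i\le d_4$, and $b_i\ge C\nu\kappa\ell$ by the assumption on $d_4$. Since $\eta(b_i)\le4\cdot2^{(J-i)/2}\eta(d_4)$,
\[
h_J\le2^{-J}R+544\sum_i2^{i-J}\eta(b_i)\le C\eta(d_4).
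\]
Every slice of the final error has rank at most $2r$ and norm at most $51\tau_J\le h_J$. Parseval's identity gives $\|\widehat\cL-\cL\|_F\le\sqrt{2rd_3}\,h_J$. All steps preserve conjugate symmetry, so $\widehat\cL$ is real. The total failure probability is at most $3\theta d_4+2Je^{-3\ell}\le e^{-\ell}$.
\end{proof}

\section{Auxiliary Material}

The first lemma is a version of the known rescaling theorems for subspaces \cite{BCCT,DH}. We include a proof, which follows the compactness argument of \cite{BCCT}.

\begin{lemma}\label{lem:scale}
Let $(S_k)$ be finitely many subspaces of $\R^D$ or $\C^D$ with density $\beta$. The sum of their orthogonal projectors has norm at least $\beta$. For every $\beta'>\beta$, there is an invertible $Z$ such that the projectors onto the spaces $ZS_k$ sum to at most $\beta'I$.
\end{lemma}
\begin{proof}
Write $P_S$ for the projector onto $S$. The first claim follows from $\dim(S_k\cap W)\le\operatorname{trace}(P_{S_k}P_W)$.

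For the second, let the columns of $B_k$ be a basis of $S_k$, and consider
\[
f(X)=\sum_k\log\det(B_k^*XB_k)-\beta'\log\det X,\qquad0\prec X\preceq I .
\]
Write $X=O\operatorname{diag}(e^{-y_i})O^*$, with $O$ orthogonal or unitary and $y_1\ge\dots\ge y_D\ge0$. Call a family of sets $I_k\subset[D]$ balanced if $|I_k|=\dim S_k$ and $\sum_k|I_k\cap[i]|\le\beta i$ for all $i$. Let $W_i$ be the span of the first $i$ columns of $O$. The indices $i$ at which $\dim(S_k\cap W_i)$ increases form a balanced family, and the minor of $O^*B_k$ on these rows is nonzero. By compactness in $O$, the largest product of squared absolute minors over balanced families is at least some $c_0>0$. The Cauchy--Binet formula and summation by parts give
\[
f(X)\ge\log c_0+(\beta'-\beta)\sum_iy_i .
\]
So $f$ has a minimizer $X$. Put $Z=X^{1/2}$. For a unit vector $v$, the matrix $Z(I-svv^*)Z$ is feasible for $0\le s<1$. The derivative of $f$ along this path at $s=0$ is $\beta'-\sum_kv^*P_{ZS_k}v$, which must be nonnegative.
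\end{proof}

\begin{lemma}\label{lem:conc}
Let $u>0$.

(a) \emph{(Matrix Bernstein inequality, \cite[Theorem~1.6]{Tr}.)} Let $Z_1,\dots,Z_b$ be i.i.d.\ copies of a $p\times q$ matrix $Z$ with $\|Z\|\le U$ and $\|\E ZZ^*\|,\|\E Z^*Z\|\le v$. With probability at least $1-(p+q)e^{-u}$,
\[
\Big\|\frac1b\sum_jZ_j-\E Z\Big\|\le C\big(\sqrt{vu/b}+Uu/b\big).
\]

(b) \emph{(Chevet's inequality with Gaussian concentration, \cite[Section~8.7]{Ve}.)} Let $E$ be a real standard Gaussian matrix with $p$ rows, and let $B$ be a fixed complex matrix. With probability at least $1-2e^{-u}$, $\|EB\|\le C(\sqrt{p+u}\,\|B\|+\|B\|_F)$.
\end{lemma}

\end{document}
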